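\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\GM}{GM}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}

\title{A Single-Agent Analysis of Byzantine-Robust Federated Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Jadbabaie, Li, Qian and Tian: when fewer than half of $N$ agents are ever attacked, their \texttt{Byzantine-UCB} algorithm has robust regret $\tilde\cO(dNT^{3/4})$. We keep their algorithm, their parameters and their bound for every episode length. The idea is to fill in the attacked steps of each agent's Gram matrix with conditional expectations, and to compare the geometric median directly with this completed matrix. Every agent, attacked or not, can then be analyzed as a single learner with a perturbed regularizer. The proof needs one elementary tail bound, which we prove, and no self-normalized inequality. It also bounds the regret of each agent separately.
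\end{abstract}

\section{Introduction}

A recommendation service that runs on many devices can learn from all of them, provided that a few faulty or hijacked devices cannot mislead it. \citet{jadbabaie} modeled this task as a federated linear bandit under Byzantine attacks. Their algorithm, \texttt{Byzantine-UCB}, aggregates the statistics of $N$ agents by geometric medians. In dimension $d$, it attains $\tilde\cO(dNT^{3/4})$ regret over $T$ steps and communicates $\cO(\sqrt T)$ times.

Their analysis compares the medians with the pooled data of the agents that are never attacked. Much of its length comes from this choice. The pooled noise calls for a self-normalized inequality. The regret also counts the clean steps of agents that are attacked at other times, and since these steps are missing from the pool, a further martingale is needed to account for them. Is there a point of comparison for which neither problem arises?

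We show that each agent's own history is such a point. At the steps where the agent is attacked, we insert into its Gram matrix the conditional expectation of what a clean agent would have contributed. The resulting \emph{completed Gram matrices} all concentrate around the same matrix, whatever the pattern of attacks. The median is therefore close to every one of them, and the rest is a deterministic calculation about one agent.

\paragraph{Summary of our contributions.}
\begin{itemize}
\item We prove Theorem~2 of \citet{jadbabaie} in full, with explicit constants (Theorem~\ref{thm:main}). Appendices~\ref{app:aux} and~\ref{app:main} contain the entire proof, which relies on no cited result.
\item The same proof bounds each agent's regret. It uses no independence across agents, and it allows the attacked agents to be chosen adaptively.
\item A few more lines cover privacy noise and approximate medians (Proposition~\ref{prop:dp}), which is the generality in which the original proof is written.
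\end{itemize}

\subsection{Related work}

\paragraph{Linear bandits.}
We use the standard optimism argument for \texttt{LinUCB} \citep{abbasi} and the trace and log-determinant inequality familiar from \citet{hazan}. The deterministic part of our proof is close to the work of \citet{shariff}, who treat privacy noise as a changing regularizer together with a perturbed feature sum. \citet{dubey} carried that approach to the federated setting.

\paragraph{Byzantine-robustness.}
The only earlier proof of the theorem that we know is that of \citet{jadbabaie}. From it we retain the concentration of a reliable agent's statistics, and the use of the regularizer to absorb the error of the median. The stability of the geometric median (Lemma~\ref{lem:gm}) is known; see \citet{minsker}, \citet{wu} and \citet[Lemma~10]{jadbabaie}. Using different algorithms, \citet{mitra} obtain $\sqrt T$-type bounds for finitely many arms, counting regret only on agents that are never attacked. \citet{chen} study Byzantine agents in reinforcement learning.

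\paragraph{Vector martingales.}
The bounded case of our tail bound (Lemma~\ref{lem:tail}) is contained in \citet[Theorem~3.5]{pinelis}, and we take the hyperbolic cosine potential from that paper. Our proof reduces to one dimension by convexity in the squared norm, a device also used by \citet{orabona}.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The symbol $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. A real random variable $\eta$ is $c$-subGaussian if $\E e^{s\eta}\le e^{s^2c^2/2}$ for all real $s$.

\subsection{Problem setup}

We work in the model of \citet{jadbabaie}.

\paragraph{Federated learning under Byzantine attacks.}
A controller communicates with a set $\cN$ of $N$ agents. At step $t\in[T]$, the agents in $\cN_0^t\subseteq\cN$ follow the algorithm, and the others are attacked. The agents in $\cN_0=\bigcap_t\cN_0^t$ are called \emph{consistently reliable}. We assume $|\cN\setminus\cN_0|\le\alpha N$ for a fixed $\alpha<1/2$. Messages from agents outside $\cN_0$ may be arbitrary.

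\paragraph{Federated linear bandits.}
Agent $i\in\cN_0^t$ chooses $x_i^t$ from a subset $\cD_i^t$ of the unit ball of $\mathbb R^d$ and observes $r_i^t=\langle x_i^t,\theta^*\rangle+\eta_i^t$, where $\|\theta^*\|_2\le\sqrt d$. Let $\cF_{t-1}$ record everything determined before the draws of step $t$, including $\cN_0^t$ and the controller's latest broadcast. Given $\cF_{t-1}$, the pairs $(\cD_i^t,\eta_i^t)$ for $i\in\cN_0^t$ are i.i.d., and $\eta_i^t$ is $R$-subGaussian and independent of $\cD_i^t$. Their common law may depend on $t$ and on the past. The regret of agent $i$ and the robust regret are
\[
R_{i,T}=\sum_{t:\,i\in\cN_0^t}\Big(\max_{x\in\cD_i^t}\langle x,\theta^*\rangle-\langle x_i^t,\theta^*\rangle\Big),
\qquad R_T=\sum_{i\in\cN}R_{i,T}.
\]

\subsection{Robust aggregation}

A geometric median $\GM_j(z_j)$ of points $(z_j)_{j\in\cN}$ in a Euclidean space is any minimizer of $z\mapsto\frac1N\sum_j\|z-z_j\|$. An $\epsilon$-approximate median attains the minimum up to an additive $\epsilon$. For matrices the norm is $\|\cdot\|_F$. An exact median of symmetric matrices is symmetric, since deleting a nonzero antisymmetric part would decrease every distance. Throughout,
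\[
C_\alpha=\frac{2-2\alpha}{1-2\alpha}.
\]

\section{The \texttt{Byzantine-UCB} algorithm and its regret bound}

\paragraph{The algorithm.}
As in the original paper, let $T=KL$ for integers $K$ and $L$.\footnote{If $L\le T$ does not divide $T$, take $K=\lceil T/L\rceil$ and shorten the last episode. Then $KL\le2T$, and only the absolute constants in Theorem~\ref{thm:main} change.} Put $n_k=(k-1)L$. Episode $k\in[K]$ consists of the steps $\cT_k=\{n_k+1,\dots,n_k+L\}$. Starting from $V_j^1=0$ and $v_j^1=0$, each episode runs as follows.
\begin{enumerate}
\item The controller forms $\Lambda_k=\GM_j(V_j^k)+\lambda_kI$ and $b_k=\GM_j(v_j^k)$. It broadcasts $\Lambda_k$ and $\theta_k=\Lambda_k^{-1}b_k$.
\item At step $t\in\cT_k$, each agent $i\in\cN_0^t$ plays
\[
x_i^t\in\argmax_{x\in\cD_i^t}\ \langle x,\theta_k\rangle+\beta_k\|x\|_{\Lambda_k^{-1}},
\]
with ties broken by a rule common to all agents.
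\item Agent $j$ is asked to report $\sum_{t\in\cT_k}x_j^t(x_j^t)^\top$ and $\sum_{t\in\cT_k}x_j^tr_j^t$. A report that is malformed, or whose matrix is not symmetric, counts as zero. The controller adds the report to $(V_j^k,v_j^k)$ to obtain $(V_j^{k+1},v_j^{k+1})$.
\end{enumerate}

All agents in $\cN_0^t$ apply the same rule to identically distributed decision sets. Hence the matrix
\[
\Sigma_t=\E\big[x_i^t(x_i^t)^\top\mid\cF_{t-1}\big],\qquad i\in\cN_0^t,
\]
does not depend on $i$. The following is Assumption~1 of \citet{jadbabaie}.\footnote{The formula for $x_i^t$ printed inside that assumption has $\theta^*$ in place of $\theta_k$. Their proof applies the assumption to the action actually played, as we do.} It always holds with $\sigma=2$.

\begin{assumption}\label{ass:var}
Almost surely, $\|x_i^t(x_i^t)^\top-\Sigma_t\|_F\le\sigma$ for all $t\in[T]$ and $i\in\cN_0^t$.
\end{assumption}

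\begin{theorem}[Robust regret of \texttt{Byzantine-UCB}]\label{thm:main}
Let $\delta\in(0,1)$ and $\iota=\log(128NT/\delta)$, and set
\begin{equation}\label{eq:param}
\lambda_k=\max\big\{L,\ 8C_\alpha\sigma\sqrt{kL\iota}\big\},\qquad
\beta_k=3\sqrt{\lambda_kd}+4C_\alpha(\sigma+R)\sqrt{\frac{n_kd\iota}{\lambda_k}}+2R\sqrt{\frac{d\iota}{N}}.
\end{equation}
Under Assumption~\ref{ass:var}, with probability at least $1-\delta$, every agent $i\in\cN$ satisfies
\begin{equation}\label{eq:agent}
R_{i,T}\le 8Rd\iota\sqrt{\frac TN}+d\sqrt{T\iota}\left(12\sqrt{\lambda_K}+\frac{16\,C_\alpha(\sigma+R)\sqrt{T\iota}}{\sqrt{\lambda_K}}\right).
\end{equation}
Consequently,
\begin{equation}\label{eq:total}
R_T=\cO\left(Rd\iota\sqrt{NT}+Nd\sqrt{T\iota}\left(\sqrt{L+C_\alpha\sigma\sqrt{T\iota}}+\frac{C_\alpha(\sigma+R)\sqrt{T\iota}}{\sqrt{L+C_\alpha\sigma\sqrt{T\iota}}}\right)\right).
\end{equation}
The choice $L=C_\alpha(\sigma+R)\sqrt{T\iota}$ gives $R_T=\tilde\cO(dNT^{3/4})$.
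\end{theorem}

The parameters \eqref{eq:param}, the bound \eqref{eq:total} and the final rate are exactly those of \citet[Theorem~2]{jadbabaie}. As there, the final rate treats $C_\alpha$, $\sigma$ and $R$ as constants.

\paragraph{Comparison to previous works.}
Three parts of the original proof are no longer needed.
\begin{itemize}
\item \emph{Self-normalized concentration.} The original proof applies the vector inequality of \citet{hayes} to the Gram matrices. It also applies Theorem~1 of \citet{abbasi} twice, to the noise of one agent and to the pooled noise. Here there is no pooled noise, and one elementary lemma bounds the other two sums.
\item \emph{The transfer from $\cN_0$ to $\cN_0^t$.} The original proof compares the squared confidence widths of these two sets through an extra martingale, which it controls with the inequality of \citet{shamir} and an estimate of $\sum_k\lambda_k^{-2}$. Here every agent has its own potential, so there is nothing to transfer.
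\item \emph{The correction for delayed updates.} Before invoking the elliptical potential lemma, the original proof splits off $\Lambda_k^{-1}-\Lambda_{k+1}^{-1}$ and bounds its norm by its trace. That step is justified when $\Lambda_k\preceq\Lambda_{k+1}$, an ordering of the aggregates that is not established there. Here the potential is built from matrices that increase by definition, and there is no correction term.
\end{itemize}

\section{Proof sketch of the regret bound}\label{sec:sketch}

This section states the three steps of the argument, which are proved in Appendix~\ref{app:main}. For every agent $i\in\cN$, define the completed Gram matrix
\[
G_i^k=\sum_{t\le n_k}X_i^t,\qquad\text{where}\qquad
X_i^t=\begin{cases}x_i^t(x_i^t)^\top&\text{if }i\in\cN_0^t,\\ \Sigma_t&\text{otherwise.}\end{cases}
\]
It is used only in the analysis. Whether or not $i$ is attacked is known given $\cF_{t-1}$, so
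\begin{equation}\label{eq:X}
0\preceq X_i^t\preceq I,\qquad \E[X_i^t\mid\cF_{t-1}]=\Sigma_t,\qquad \|X_i^t-\Sigma_t\|_F\le\sigma.
\end{equation}
Thus all $N$ completed matrices stay near $\sum_{t\le n_k}\Sigma_t$, and hence near one another. More than half of them are reported faithfully, which pins the median near each of them. To state this, let
\[
E_i^k=\GM_j(V_j^k)-G_i^k,\qquad e_i^k=b_k-G_i^k\theta^*,\qquad \rho_k=\sqrt{2n_k\iota}.
\]

\begin{lemma}[Aggregation error]\label{lem:agg}
With probability at least $1-\delta/32$, for all $i\in\cN$ and $k\in[K]$,
\[
\|E_i^k\|_F\le2C_\alpha\sigma\rho_k\le\lambda_k/2,\qquad
\|e_i^k\|_2\le2C_\alpha(\sigma+R)\sqrt d\,\rho_k.
\]
\end{lemma}

This is the only probabilistic step. Because $b_k$ is compared with the noiseless vector $G_i^k\theta^*$, all of the reward noise is already in $e_i^k$, and the confidence bound follows from the triangle inequality.

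\begin{lemma}[Approximation error]\label{lem:conf}
On the event of Lemma~\ref{lem:agg}, for all $i\in\cN$ and $k\in[K]$,
\begin{equation}\label{eq:conf}
\Lambda_k\succeq G_i^k+\tfrac12\lambda_kI,\qquad \|\theta_k-\theta^*\|_{\Lambda_k}\le\beta_k.
\end{equation}
\end{lemma}

\subsection{Bounding the regret}

One episode adds at most $LI$ to $G_i^k$, and $\lambda_k\ge L$. So by \eqref{eq:conf}, $4\Lambda_k$ dominates the agent's regularized Gram matrix at the \emph{end} of episode $k$. The log-determinant of that matrix then pays for the whole episode.

\begin{lemma}[Regret of one agent]\label{lem:regret}
Fix $i\in\cN$. If $\lambda_k\ge L$ and \eqref{eq:conf} hold for all $k\in[K]$, then $R_{i,T}\le4\beta_{\max}\sqrt{dT\iota}$, where $\beta_{\max}=\max_k\beta_k$.
\end{lemma}

Theorem~\ref{thm:main} follows by inserting \eqref{eq:param} and summing over the agents.

\section{Privacy noise and approximate medians}

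The variant \texttt{Byzantine-UCB-DP} of \citet{jadbabaie} takes $\epsilon$-approximate medians of the noisy statistics $V_j^k+H_j^k$ and $v_j^k+h_j^k$, and symmetrizes the matrix median. It assumes $|r_j^t|\le1$ and discards reports of norm greater than $L$, which never affects a consistently reliable agent. We include the privacy noise drawn before step $t$ in $\cF_{t-1}$.

\begin{proposition}[Robust regret of \texttt{Byzantine-UCB-DP}]\label{prop:dp}
Suppose that with probability at least $1-\delta/4$, we have $\|H_j^k\|_2,\|h_j^k\|_2\le BL$ for all $j$ and $k$. In \eqref{eq:param}, add $2C_\alpha(BL\sqrt d+\epsilon)$ to $\lambda_k$. Compute $\beta_k$ from this new $\lambda_k$, and add $C_\alpha(BL+\epsilon)/\sqrt{\lambda_k}$ to it. Then under Assumption~\ref{ass:var}, with probability at least $1-\delta$, every agent satisfies \eqref{eq:agent} with the new $\lambda_K$ and with $14$ in place of $12$.
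\end{proposition}

These are the parameters of \citet[Theorem~6]{jadbabaie}, where $B$ is determined by the privacy mechanism. Summing over the agents recovers the last inequality of their proof with smaller constants. We do not revisit the privacy guarantee or their median-of-means variant. The proposition is proved in Appendix~\ref{app:dp}.

\section{Conclusion}

We reproved the regret bound of \texttt{Byzantine-UCB} by comparing the medians with each agent's completed history. This reduces the federated problem to $N$ deterministic single-agent problems. The proof also shows where the exponent $3/4$ comes from: two agents' Gram matrices may differ by order $\sqrt T$, the regularizer is chosen to absorb this difference, and the confidence radius grows as its square root. We have not improved this exponent, and our argument does not decide whether it is optimal for the model.

\appendix

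\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:gm}
Let $\hat z$ be an $\epsilon$-approximate geometric median of $(z_j)_{j\in\cN}$, where $\epsilon\ge0$. If a point $z$ satisfies $\|z_j-z\|\le r$ for all $j\in\cN_0$, then $\|\hat z-z\|\le C_\alpha(r+\epsilon)$.
\end{lemma}

\begin{proof}
Let $\Delta=\|\hat z-z\|$. By the triangle inequality, $\|\hat z-z_j\|-\|z-z_j\|$ is at least $\Delta-2r$ for $j\in\cN_0$, and at least $-\Delta$ for every $j$. Summing over $j$, with $N_0=|\cN_0|$ and $N_1=N-N_0$, gives
\[
N_0(\Delta-2r)-N_1\Delta\le N\epsilon\le2N_0\epsilon.
\]
Hence $\Delta\le\frac{2N_0}{N_0-N_1}(r+\epsilon)\le C_\alpha(r+\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $S_n=\sum_{t\le n}\eta_tu_t$, where $\eta_t$ is real, $u_t$ lies in the unit ball of a Euclidean space, and both are $\cF_t$-measurable. Let $c\ge0$, and suppose that one of the following holds for all $t$:
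\begin{itemize}
\item[(a)] $\eta_t=c$ and $\E[u_t\mid\cF_{t-1}]=0$;
\item[(b)] $\eta_t$ is $c$-subGaussian given $\cF_{t-1}$ and $u_t$.
\end{itemize}
Then $\Pr\big(\|S_n\|>c\sqrt{2n\iota}\big)\le2e^{-\iota}$ for all $n\ge0$ and $\iota>0$.
\end{lemma}

\begin{proof}
If $nc=0$, then $S_n=0$ almost surely. Otherwise put $s=\sqrt{2\iota/n}/c$. Fix $t$, and let $y=s\|S_{t-1}\|$ and $a=s\eta_t$. Let $p=\langle S_{t-1},u_t\rangle/\|S_{t-1}\|\in[-1,1]$, with $p=0$ if $S_{t-1}=0$. Then
\[
s^2\|S_t\|^2\le y^2+2pya+a^2=\tfrac{1+p}{2}(y+a)^2+\tfrac{1-p}{2}(y-a)^2.
\]
The function $q\mapsto\cosh\sqrt q=\sum_{m\ge0}q^m/(2m)!$ is increasing and convex on $[0,\infty)$, so
\[
\cosh(s\|S_t\|)\le\tfrac{1+p}{2}\cosh(y+a)+\tfrac{1-p}{2}\cosh(y-a).
\]
Given $\cF_{t-1}$, the right side has expectation at most $e^{s^2c^2/2}\cosh y$. In case (a), $p$ has mean zero, so the expectation equals $\cosh(sc)\cosh y$. In case (b), condition also on $u_t$, which fixes $p$, and use $\E e^{\pm a}\le e^{s^2c^2/2}$ in both terms.

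By induction, $\E\cosh(s\|S_n\|)\le e^{ns^2c^2/2}=e^{\iota}$. Since $sc\sqrt{2n\iota}=2\iota$, Markov's inequality bounds the probability by $e^\iota/\cosh(2\iota)\le2e^{-\iota}$.
\end{proof}

\section{Proofs of the regret bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
Let $w_i^k=\sum_{t\le n_k:\,i\in\cN_0^t}\eta_i^tx_i^t$. We claim that with probability at least $1-\delta/32$, for all $i\in\cN$ and $k\in[K]$,
\begin{equation}\label{eq:event}
\Big\|G_i^k-\sum_{t\le n_k}\Sigma_t\Big\|_F\le\sigma\rho_k,\qquad \|w_i^k\|_2\le R\rho_k.
\end{equation}
By \eqref{eq:X}, Lemma~\ref{lem:tail}(a) applies to the first sum with $u_t=(X_i^t-\Sigma_t)/\sigma$, read as $0$ if $\sigma=0$. Lemma~\ref{lem:tail}(b) applies to the second with $(\eta_t,u_t)=(\eta_i^t,x_i^t)$ if $i\in\cN_0^t$, and $(0,0)$ otherwise. The total failure probability is at most $4NKe^{-\iota}\le\delta/32$, as claimed.

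Assume \eqref{eq:event} and fix any $i\in\cN$. Each $j\in\cN_0$ reports faithfully, so $V_j^k=G_j^k$ and $v_j^k=G_j^k\theta^*+w_j^k$. Therefore
\begin{equation}\label{eq:radii}
\|V_j^k-G_i^k\|_F\le2\sigma\rho_k,\qquad
\|v_j^k-G_i^k\theta^*\|_2\le2\sigma\rho_k\sqrt d+R\rho_k\le2(\sigma+R)\sqrt d\,\rho_k.
\end{equation}
Apply Lemma~\ref{lem:gm} with $\epsilon=0$, first at $z=G_i^k$ and then at $z=G_i^k\theta^*$. Finally, $2C_\alpha\sigma\rho_k\le4C_\alpha\sigma\sqrt{kL\iota}\le\lambda_k/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We have $\Lambda_k=G_i^k+\lambda_kI+E_i^k$, where $E_i^k$ is symmetric and $\|E_i^k\|_2\le\lambda_k/2$. This gives the first claim, and in particular $\Lambda_k\succeq\frac12\lambda_kI$. Moreover,
\[
\Lambda_k(\theta_k-\theta^*)=b_k-\Lambda_k\theta^*=e_i^k-(\lambda_kI+E_i^k)\theta^*.
\]
Taking the $\Lambda_k^{-1}$-norm of both sides yields
\begin{equation}\label{eq:radius}
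\|\theta_k-\theta^*\|_{\Lambda_k}\le\sqrt{\frac2{\lambda_k}}\Big(\frac32\lambda_k\sqrt d+\|e_i^k\|_2\Big)
\le\frac3{\sqrt2}\sqrt{\lambda_kd}+4C_\alpha(\sigma+R)\sqrt{\frac{n_kd\iota}{\lambda_k}},
\end{equation}
which is at most $\beta_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $t\in\cT_k$ be a step with $i\in\cN_0^t$. By \eqref{eq:conf} and the choice of $x_i^t$, every $x\in\cD_i^t$ satisfies
\[
\langle x,\theta^*\rangle
\le\langle x,\theta_k\rangle+\beta_k\|x\|_{\Lambda_k^{-1}}
\le\langle x_i^t,\theta_k\rangle+\beta_k\|x_i^t\|_{\Lambda_k^{-1}}
\le\langle x_i^t,\theta^*\rangle+2\beta_k\|x_i^t\|_{\Lambda_k^{-1}}.
\]
So step $t$ adds at most $2\beta_{\max}\sqrt{\tr(\Lambda_k^{-1}X_i^t)}$ to $R_{i,T}$. The same bound holds at an attacked step, which adds nothing.

Let $A_k=LI+G_i^k$ for $k\in[K+1]$. By \eqref{eq:X}, \eqref{eq:conf} and $\lambda_k\ge L$,
\[
A_{k+1}\preceq2LI+G_i^k\preceq4\Lambda_k.
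\]
Hence $\Lambda_k^{-1}\preceq4A_{k+1}^{-1}$. Since $\sum_{t\in\cT_k}X_i^t=A_{k+1}-A_k\succeq0$, we get
\[
\sum_{t\in\cT_k}\tr(\Lambda_k^{-1}X_i^t)\le4\tr(I-A_{k+1}^{-1}A_k)\le4\log\frac{\det A_{k+1}}{\det A_k}.
\]
The last step applies $1-y\le-\log y$ to the eigenvalues of the positive definite matrix $A_{k+1}^{-1/2}A_kA_{k+1}^{-1/2}$. As $A_1=LI$ and $A_{K+1}\preceq(K+1)LI$, the right sides sum over $k$ to at most $4d\log(K+1)\le4d\iota$. The Cauchy--Schwarz inequality over the $T$ steps now gives $R_{i,T}\le2\beta_{\max}\sqrt{4dT\iota}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $\lambda_k$ is nondecreasing and $\lambda_k/k$ is nonincreasing. Thus $n_k/\lambda_k\le kL/\lambda_k\le T/\lambda_K$, and
\[
\beta_{\max}\le3\sqrt{\lambda_Kd}+4C_\alpha(\sigma+R)\sqrt{\frac{Td\iota}{\lambda_K}}+2R\sqrt{\frac{d\iota}{N}}.
\]
Lemmas~\ref{lem:agg}--\ref{lem:regret} now give \eqref{eq:agent} for all agents at once. Put $Q=L+C_\alpha\sigma\sqrt{T\iota}$. Since $Q/2\le\lambda_K\le8Q$, summing over the agents gives \eqref{eq:total}. If $L=C_\alpha(\sigma+R)\sqrt{T\iota}$, then $L\le Q\le2L$, so
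\[
R_T=\cO\Big(Rd\iota\sqrt{NT}+\sqrt{C_\alpha(\sigma+R)}\;dN(T\iota)^{3/4}\Big)=\tilde\cO(dNT^{3/4}).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dp}}\label{app:dp}

\begin{proof}
With probability at least $1-\delta/32-\delta/4$, both \eqref{eq:event} and the bounds on the privacy noise hold. Define $E_i^k$ and $e_i^k$ using the new aggregates. The noise increases the two radii in \eqref{eq:radii} by at most $BL\sqrt d$ and $BL$, respectively. Symmetrizing a matrix does not increase its Frobenius distance to $G_i^k$. Since $C_\alpha(BL+\epsilon)\le\lambda_k/2$, Lemma~\ref{lem:gm} gives
\[
\|E_i^k\|_F\le C_\alpha\big(2\sigma\rho_k+BL\sqrt d+\epsilon\big)\le\frac{\lambda_k}2,\qquad
\|e_i^k\|_2\le2C_\alpha(\sigma+R)\sqrt d\,\rho_k+\frac{\lambda_k}2.
\]
The extra $\lambda_k/2$ raises the coefficient $3/\sqrt2$ in \eqref{eq:radius} to at most $4/\sqrt2<3$. Thus \eqref{eq:conf} still holds, and Lemma~\ref{lem:regret} applies.

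The new $\lambda_k$ is still nondecreasing, $\lambda_k/k$ is still nonincreasing, and the term added to $\beta_k$ is at most $\sqrt{\lambda_k}/2$. The bound on $\beta_{\max}$ above therefore holds with $7/2$ in place of $3$, which turns $12$ into $14$ in \eqref{eq:agent}.
\end{proof}

\end{document}
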